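\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\comm}{{\rm comm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Dual-Free Proof for Dual-Free\\ Decentralized Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DVR is a decentralized stochastic algorithm for finite sums, due to Hendrikx, Bach and Massouli\'e. It only evaluates ordinary gradients, but its linear rate was established through a dual problem on an augmented graph and a general theory of Bregman coordinate descent. We prove the same rate, for the same parameters, in about one page. The potential function is the sum of two squared norms and of inner products between gradient errors and iterate errors. Its contraction follows from expanding squares, the cocoercivity of gradients and one Cauchy--Schwarz inequality. No function value, conjugate or Bregman divergence appears, so the result also holds for cocoercive operators that are not gradients.
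\end{abstract}

\section{Introduction}
A network of $n \geq 2$ nodes, each holding $m$ samples, has to find the solution $\theta^\star$ of
\begin{equation}\label{eq:problem}
\min_{\theta \in \R^d} \sum_{i=1}^n f_i(\theta), \qquad f_i(\theta) = \frac{\sigma_i}{2}\|\theta\|^2 + \sum_{j=1}^m f_{ij}(\theta),
\end{equation}
where $\sigma_i > 0$ and $f_{ij}$ is convex and $L_{ij}$-smooth, with $L_{ij} > 0$. The stochastic condition number $\kappa_s$ may be any upper bound on $\max_i \sigma_i^{-1}\sum_j L_{ij}$. We use a single fact from convex analysis, \emph{cocoercivity} \citep[Theorem 2.1.5]{nesterov}: for all $u, v \in \R^d$,
\begin{equation}\label{eq:coco}
\|\nabla f_{ij}(u) - \nabla f_{ij}(v)\|^2 \leq L_{ij}\, \ip{\nabla f_{ij}(u) - \nabla f_{ij}(v)}{u - v}.
\end{equation}

Nodes exchange information by applying a \emph{gossip matrix} $W \in \R^{n \times n}$. It is symmetric and positive semi-definite, and its kernel is spanned by the all-ones vector $\one$. Its spectral gap is $\gamma = \lambda_{\min}^+(W)/\lambda_{\max}(W)$, where $\lambda_{\min}^+$ is the smallest positive eigenvalue. One product with $W$ costs $\tau$ units of time, and one gradient $\nabla f_{ij}$ at each node costs one unit.

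\textbf{Single-machine methods.} Variance reduction gives linear rates for strongly convex finite sums at the cost of a stochastic step per iteration \citep{sdca, svrg, saga}. SDCA was first analyzed through its dual. \citet{ss15, ss16} then gave a variant that averages gradients, with a direct proof based on squared distances. That proof is the model for ours. A second way to avoid conjugates, due to \citet{lanzhou}, averages the points at which gradients are taken. The stored gradients then evolve nonlinearly, so the squared-distance computation does not carry over, and Bregman divergences are used instead.

\textbf{Decentralized batch methods.} Many linearly convergent decentralized algorithms can be studied through a multiplier for the consensus constraint \citep{scaman}. Measuring the error on this multiplier with the pseudo-inverse $W^\dagger$ is a standard device (see, \emph{e.g.}, \citealp{kovalev}), and we borrow it.

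\textbf{Decentralized finite sums.} ADFS \citep{adfs, adfsopt} applies proximal coordinate descent to a dual problem on an augmented graph. \citet{dvr} combined this construction with the idea of \citet{lanzhou} to obtain DVR. The proof of their main result (their Theorem~1) has four stages. It identifies DVR with block Bregman coordinate descent on the dual. It proves a rate for that method, by means of a monotonicity lemma and a separability assumption. It computes relative smoothness and strong convexity constants, using a spectral bound from \citet[Lemma 6.5]{adfsopt}. Finally, it converts the dual guarantee into a primal one. \citet{token} follows the same route for token algorithms, and we know of no other proof for DVR. The variance-reduced EXTRA of \citet{lilinfang} matches the computation complexity of DVR, but it is a different algorithm.

\textbf{Our contributions.} We prove the main theorem of \citet{dvr} without any of these four stages. The proof keeps their step-sizes, their contraction factor $1 - \alpha\eta/2$, heterogeneous $\sigma_i$ and $L_{ij}$, and their constant $\kappa_\comm$. The key step is to measure the error of a stored point $z$ by
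\[
\ip{\nabla f_{ij}(z) - \nabla f_{ij}(\theta^\star)}{z - \theta^\star}.
\]
With this choice, all terms that contain the newly computed gradient are removed by one application of~\eqref{eq:coco}.

Section~\ref{sec:design} recalls DVR and defines the potential, and Section~\ref{sec:rate} states and discusses the theorem. The complete proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:compare}, on which the proof does not depend, compares it with the original.

\section{Potential Design}\label{sec:design}
We first fix the constants and the algorithm, and then write the iterations in terms of errors. For $u, v \in \R^{n \times d}$ with rows $u_i, v_i$, we set $\ip{u}{v} = \sum_i \ip{u_i}{v_i}$ and $\|u\|_N^2 = \ip{u}{Nu}$.

\subsection{Algorithm and constants}
Let $P_{ij}$ be an orthogonal projector whose range contains all the differences $\nabla f_{ij}(u) - \nabla f_{ij}(v)$. The choice $P_{ij} = I_d$ is always valid. So are the projectors of \citet{dvr}, which satisfy $0 \preccurlyeq \nabla^2 f_{ij} \preccurlyeq L_{ij}P_{ij}$: it suffices to integrate the Hessian from $v$ to $u$. Let $\Sigma$ and $D_M$ be the $n \times n$ diagonal matrices with entries $\sigma_i^{-1}$ and $\sigma_i + \lambda_{\max}(\sum_j L_{ij}P_{ij})$, and let
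\[
\Lambda = \lambda_{\max}(W^{1/2}\Sigma W^{1/2}), \qquad \lambda = \lambda_{\min}^+(W^{1/2}D_M^{-1}W^{1/2}), \qquad \kappa_\comm = \gamma\Lambda/\lambda.
\]
\citet{dvr} write these constants with a factor $A_\comm$ such that $A_\comm A_\comm^\top = W \otimes I_d$ in place of $W^{1/2}$, which gives the same positive eigenvalues. The definitions imply
\begin{equation}\label{eq:spectral}
\lambda \leq \Lambda, \qquad W\Sigma W \preccurlyeq \Lambda W, \qquad W \preccurlyeq \Lambda\Sigma^{-1}, \qquad \lambda\|x\|^2_{W^\dagger} \leq \|x\|^2_{D_M^{-1}} \ \text{ if } \one^\top x = 0.
\end{equation}
The first holds because $D_M^{-1} \preccurlyeq \Sigma$. The next two hold because $W^{1/2}\Sigma W^{1/2}$ and $\Sigma^{1/2}W\Sigma^{1/2}$ both have largest eigenvalue $\Lambda$. For the last, write $x = W^{1/2}v$ with $\one^\top v = 0$, and note that $\one$ spans the kernel of $W^{1/2}D_M^{-1}W^{1/2}$.

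Algorithm~\ref{algo:dvr} uses positive probabilities $p_\comm$ and $p_{ij}$, with $\sum_j p_{ij} = 1 - p_\comm$ for each $i$. The draws of an iteration are independent of the past, and variables that are not assigned keep their value. The gradients $\nabla f_{ij}(z_t^{(ij)})$ are stored, so a computation step costs one new gradient per node.

\begin{algorithm}
\caption{DVR$(z_0)$, from \citet{dvr}}\label{algo:dvr}
\begin{algorithmic}[1]
\STATE $\alpha = 2\lambda$, \quad $\eta = \min\Big(\frac{p_\comm}{\Lambda},\ \min_{i,j}\frac{p_{ij}}{\alpha(1 + L_{ij}/\sigma_i)}\Big)$, \quad $\theta_0^{(i)} = -\sigma_i^{-1}\sum_j \nabla f_{ij}(z_0^{(ij)})$
\FOR{$t = 0, 1, 2, \dots$}
\IF{a coin with bias $p_\comm$ lands heads}
\STATE $\theta_{t+1} = \theta_t - \frac{\eta}{p_\comm}\Sigma W\theta_t$ \COMMENT{Communication step}
\ELSE
\FOR{each node $i$}
\STATE Draw $j$ with probability $p_{ij}/(1 - p_\comm)$ \COMMENT{Computation step}
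\STATE $z_{t+1}^{(ij)} = z_t^{(ij)} + \frac{\alpha\eta}{p_{ij}}\big(\theta_t^{(i)} - z_t^{(ij)}\big)$
\STATE $\theta_{t+1}^{(i)} = \theta_t^{(i)} - \sigma_i^{-1}\big(\nabla f_{ij}(z_{t+1}^{(ij)}) - \nabla f_{ij}(z_t^{(ij)})\big)$
\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Errors and potential}
We omit the index $t$ when possible, and mark values at time $t+1$ by a superscript $+$. Define
\begin{equation}\label{eq:errors}
\begin{aligned}
e_i &= \theta^{(i)} - \theta^\star, &\qquad g_{ij} &= \nabla f_{ij}(z^{(ij)}) - \nabla f_{ij}(\theta^\star),\\
w_{ij} &= z^{(ij)} - \theta^\star, &\qquad x_i &= \sigma_i e_i + \textstyle\sum_j g_{ij}.
\end{aligned}
\end{equation}
A computation step does not change $x$. A communication step does not change $w$ or $g$, and since $W\one = 0$ it reads
\begin{equation}\label{eq:comm}
e^+ = e - s\Sigma We, \qquad x^+ = x - sWe, \qquad \text{with } s = \eta/p_\comm.
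\end{equation}
At time $0$ we have $x_i = -\nabla f_i(\theta^\star)$, and these vectors sum to zero. Hence $\one^\top x = 0$ at all times. The potential is
\begin{equation}\label{eq:potential}
V = \frac{\alpha}{2}\|x\|^2_{W^\dagger} + \frac{1}{2}Q + R, \qquad \text{with } Q = \sum_i \sigma_i\|e_i\|^2 \ \text{ and } \ R = \sum_{i,j}\ip{g_{ij}}{w_{ij}}.
\end{equation}
Its three terms are nonnegative, the last one by~\eqref{eq:coco}.

\section{Convergence Rate}\label{sec:rate}
The following statement is Theorem~1 of \citet{dvr}, with explicit constants. Their display omits the expectation, and refers to the initial conditions as $\theta_0$ although the input is $z_0$. Appendix~\ref{app:statement} shows that the expectation and the dependence on $z_0$ are both needed.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{algo:dvr} from any $z_0$. Let $V_0$ be the initial value of~\eqref{eq:potential} and $C_0 = V_0/\min_i\sigma_i$. Then, for all $t \geq 0$,
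\begin{equation}\label{eq:rate}
\E\bigg[\sum_{i=1}^n \frac{1}{2}\|\theta_t^{(i)} - \theta^\star\|^2\bigg] \leq C_0\Big(1 - \frac{\alpha\eta}{2}\Big)^t.
\end{equation}
Suppose further that $p_\comm = \big(1 + \gamma\frac{m + \kappa_s}{\kappa_\comm}\big)^{-1}$ and that $p_{ij} \propto 1 + L_{ij}/\sigma_i$ at each node. Then the expected time $T_\varepsilon$ needed to bring this error down to $\varepsilon \in (0, C_0)$ satisfies
\[
T_\varepsilon \leq 2\Big[m + \kappa_s + \tau\frac{\kappa_\comm}{\gamma}\Big]\Big(1 + \log\frac{C_0}{\varepsilon}\Big).
\]
\end{theorem}

\begin{proof}[Proof outline]
Appendix~\ref{app:proof} bounds the change of $V$ in a computation step (Lemma~\ref{lem:comp}) and in a communication step (Lemma~\ref{lem:comm}). When the bounds are averaged, the cross terms $\ip{g_{ij}}{e_i}$ cancel, which leaves an expected decrease of at least $\alpha\eta(\frac34 Q + R)$. Lemma~\ref{lem:cs} shows that $\frac34 Q + R \geq V/2$.
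\end{proof}

\textbf{Guarantees along a trajectory.} The proof shows that $M_t = (1 - \alpha\eta/2)^{-t}V_t$ is a nonnegative supermartingale. By the maximal inequality, $\mathbb{P}(\sup_t M_t > M_0/\delta) \leq \delta$. So with probability at least $1 - \delta$, the bound~\eqref{eq:rate} holds without expectation and for all $t$ at once, with $C_0/\delta$ in place of $C_0$.

\textbf{Beyond gradients.} The losses enter only through~\eqref{eq:coco}, the projectors $P_{ij}$ and the equation $\sum_i \nabla f_i(\theta^\star) = 0$. Theorem~\ref{thm:main} therefore remains true if the $\nabla f_{ij}$ are replaced by any maps $T_{ij}$ that satisfy~\eqref{eq:coco}, and $\theta^\star$ is the solution of $\sum_i(\sigma_i\theta + \sum_j T_{ij}(\theta)) = 0$. In that setting there need not be a dual objective on which to run coordinate descent.

\textbf{A single machine.} For $n = 1$ and $p_\comm = 0$, we have $x = 0$ throughout, and only the product $\alpha\eta$ matters. With $p_{1j} \propto 1 + L_{1j}/\sigma_1$ and $\alpha\eta = 1/(m + \kappa_s)$, Lemma~\ref{lem:comp} alone gives an expected decrease of at least $\alpha\eta(Q + R) \geq V/(m + \kappa_s)$. This is the counterpart, for averaged points, of the result of \citet{ss16} for averaged gradients.

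\section{Conclusion}
The rate of DVR follows from three elementary inequalities on the variables that the algorithm stores. Duality explains how the method was found, but it is not needed to analyze it. Since the proof uses no property of $W$ beyond positive semi-definiteness and its kernel, it also covers the polynomials of $W$ used for Chebyshev acceleration \citep{scaman}. We have not revisited the Catalyst extension of \citet{dvr}, which is a separate result.

\newpage
\appendix

\section{Convergence proof for DVR}\label{app:proof}
We prove three deterministic inequalities, and then combine them.

\begin{lemma}[Computation step]\label{lem:comp}
Let $\rho = \alpha\eta/p_{ij}$. The update of sample $j$ at node $i$ changes $V$ by at most $\rho\ip{g_{ij}}{e_i - w_{ij}}$.
\end{lemma}

\begin{proof}
Drop the indices $i, j$ and let $\Delta = g^+ - g$, so that $w^+ = w + \rho(e - w)$ and $e^+ = e - \Delta/\sigma$. Since $x$ is unchanged, the only part of $V$ that moves is $\frac{\sigma}{2}\|e\|^2 + \ip{g}{w}$. Its increment is
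\[
\frac{\|\Delta\|^2}{2\sigma} - \ip{\Delta}{e} + \ip{\Delta}{w^+} + \ip{g}{w^+ - w}
= \rho\ip{g}{e - w} + \frac{\|\Delta\|^2}{2\sigma} - \ip{\Delta}{e - w^+}.
\]
The choice of $\eta$ gives $(1 - \rho)/\rho \geq L/\sigma$. By~\eqref{eq:coco} at the points $z^+$ and $z$,
\[
\ip{\Delta}{e - w^+} = \frac{1 - \rho}{\rho}\ip{\Delta}{w^+ - w} \geq \frac{\|\Delta\|^2}{\sigma}. \qedhere
\]
\end{proof}

\begin{lemma}[Communication step]\label{lem:comm}
Let $s = \eta/p_\comm$. A communication step satisfies $V^+ - V \leq \alpha s\big(\frac14 Q - \ip{x}{e}\big)$.
\end{lemma}

\begin{proof}
The term $R$ is unchanged, and $WW^\dagger x = x$ because $\one^\top x = 0$. Expanding the two squares with~\eqref{eq:comm} gives
\[
V^+ - V = -\alpha s\ip{x}{e} + \frac{\alpha s^2}{2}\|e\|_W^2 - s\|e\|_W^2 + \frac{s^2}{2}\|e\|^2_{W\Sigma W}.
\]
Since $s\Lambda \leq 1$, the bounds~\eqref{eq:spectral} yield $sW\Sigma W \preccurlyeq W$, $\alpha s \leq 2$ and $s\|e\|_W^2 \leq Q$. Using them in this order, the last three terms add up to at most
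\[
\frac{\alpha s - 1}{2}\, s\|e\|_W^2 \leq \frac{\alpha s}{4}\, s\|e\|_W^2 \leq \frac{\alpha s}{4}\, Q. \qedhere
\]
\end{proof}

\begin{lemma}[Size of the potential]\label{lem:cs}
At all times, $V \leq \frac32 Q + 2R$.
\end{lemma}

\begin{proof}
Let $u \in \R^d$ be a unit vector. As $g_{ij} = P_{ij}g_{ij}$, we have $\ip{u}{x_i} = \sigma_i\ip{u}{e_i} + \sum_j\ip{P_{ij}u}{g_{ij}}$. The Cauchy--Schwarz inequality and then~\eqref{eq:coco} give
\begin{align*}
\ip{u}{x_i}^2 &\leq \Big(\sigma_i + \sum_j L_{ij}\|P_{ij}u\|^2\Big)\Big(\sigma_i\|e_i\|^2 + \sum_j\frac{\|g_{ij}\|^2}{L_{ij}}\Big)\\
&\leq (D_M)_{ii}\Big(\sigma_i\|e_i\|^2 + \sum_j\ip{g_{ij}}{w_{ij}}\Big).
\end{align*}
Maximize over $u$, divide by $(D_M)_{ii}$ and sum over $i$ to get $\|x\|^2_{D_M^{-1}} \leq Q + R$. Since $\alpha/2 = \lambda$, the last bound in~\eqref{eq:spectral} gives $\frac{\alpha}{2}\|x\|^2_{W^\dagger} \leq Q + R$.
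\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\E_t$ be the expectation given the first $t$ iterations. A communication step has probability $p_\comm$, and the pair $(i,j)$ is updated with probability $p_{ij}$. In a computation step, different nodes modify different terms of $V$, so their increments add up. Lemmas~\ref{lem:comp} and~\ref{lem:comm} thus give
\[
\E_t[V^+] - V \leq \alpha\eta\Big(\frac14 Q - \ip{x}{e} + \sum_{i,j}\ip{g_{ij}}{e_i} - R\Big) = -\alpha\eta\Big(\frac34 Q + R\Big) \leq -\frac{\alpha\eta}{2}V.
\]
The equality is the definition of $x$ in~\eqref{eq:errors}, and the last step is Lemma~\ref{lem:cs}. As $\alpha\eta \leq p_{ij} \leq 1$, we can iterate to get $\E[V_t] \leq (1 - \alpha\eta/2)^t V_0$. This proves~\eqref{eq:rate}, because $V \geq Q/2$.

For the running time, let $a = m + \kappa_s$ and $b = \kappa_\comm/\gamma = \Lambda/\lambda$. The chosen probabilities satisfy
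\[
p_\comm = \frac{b}{a + b}, \qquad \frac{\alpha p_\comm}{\Lambda} = \frac{2}{a + b}, \qquad \frac{p_{ij}}{1 + L_{ij}/\sigma_i} = \frac{1 - p_\comm}{m + \sum_k L_{ik}/\sigma_i} \geq \frac{1}{a + b}.
\]
Hence $\alpha\eta \geq 1/(a + b)$, and $\lceil 2(a + b)\log(C_0/\varepsilon)\rceil$ iterations suffice. Each takes expected time $(a + \tau b)/(a + b)$, and the initialization takes time $m \leq a$. The total is at most $2(a + \tau b)(1 + \log(C_0/\varepsilon))$.
\end{proof}

\section{Comparison with the dual analysis}\label{app:compare}

\subsection{Dual guarantees}
Our potential is a reweighting of the one of \citet{dvr}. Write $D_f(u, v) = f(u) - f(v) - \ip{\nabla f(v)}{u - v}$, and let
\[
H = \sum_{i,j} D_{f_{ij}}(z^{(ij)}, \theta^\star), \qquad H' = \sum_{i,j} D_{f_{ij}}(\theta^\star, z^{(ij)}), \qquad \text{so that } H + H' = R.
\]
In the variables~\eqref{eq:errors}, their Bregman distance to the dual solution is $B = \frac12\|x\|^2_{W^\dagger} + H/\alpha$, and their dual suboptimality is $G = \frac12 Q + H'$. They track $B + (\eta/p_{\min})G$, where $p_{\min}$ is the smallest sampling probability. We track $V = \alpha B + G$, the combination in which the function values cancel. In particular, our proof also shows that $\E[B]$ and $\E[G]$ are $O((1 - \alpha\eta/2)^t)$, which is the rate in their dual guarantee (their Theorem~4).

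Working with $R$ also matters for the exact constant. Their Lemma~3 asserts relative strong convexity with constant $\alpha/2$. Between the solution and the current point, this reads $\frac12 Q + H \geq \frac{\alpha}{2}B$, that is,
\begin{equation}\label{eq:theirs}
\lambda\|x\|^2_{W^\dagger} \leq Q + H.
\end{equation}
With $D_M$ as printed, this can fail. Take $n = 2$, $m = d = 1$, $\sigma_i = 1$ and $f_{i1}(z) = Lz^2/2$ with $L > 1$. At $e = 0$ and $w_{11} = -w_{21} = 1$, the left side is $2L^2/(1 + L)$ and the right side is $L$. Doubling the $\lambda_{\max}$ term in $D_M$ restores~\eqref{eq:theirs}, so the order of their complexity bound is unaffected. Our Lemma~\ref{lem:cs} only needs~\eqref{eq:theirs} with $H + H'$ in place of $H$, and so it proves the theorem with the constants as they were stated.

\subsection{The form of the statement}\label{app:statement}
Let $n = 2$, $d = 1$, $\sigma_i = 1$ and $f_{ij}(z) = z^2/2$, so that $\theta^\star = 0$.

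First take $m = 1$ and $z_0^{(11)} = z_0^{(21)} = 1$. Both nodes start at $-1$. With probability $p_\comm^t > 0$, the first $t$ steps are communications and the nodes do not move. So~\eqref{eq:rate} cannot hold almost surely with a deterministic $C_0$. The missing expectation was already noted in the public NeurIPS 2020 reviews of \citet{dvr}.

Next take $m = 2$ and $z_0^{(i1)} = -z_0^{(i2)} = c$. Then $\theta_0 = 0$ for every $c$, while a first computation step gives $|\theta_1^{(i)}| = \alpha\eta|c|/p_{ij}$. So $C_0$ has to depend on $z_0$, and not on $\theta_0$ alone.

\end{document}
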